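\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\C}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Mat}{\operatorname{Mat}(\mathbf n,\mathbf m,\Fq)}
\newcommand{\qbinom}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}
\DeclareMathOperator{\rk}{rk}

\title{On the number of blocks of linear perfect codes in the sum-rank metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{11T71; 51E20; 94B05}
\keywords{Sum-rank metric; perfect code; Segre variety; smallest eigenvalue}

\begin{document}

\begin{abstract}
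We study how few blocks a nontrivial linear perfect code in the sum-rank metric over $\Fq$ can have, when the blocks may have different sizes. For a single-error-correcting perfect code with $t$ square blocks and redundancy $r$, we prove that $t\ge q(r-1)+1$ if $q\ge576$. This bound is attained whenever $r\ge2$ is a power of two. For single-error-correcting perfect codes with arbitrary $q$ and arbitrary block sizes $n_i\times m_i$, we prove that $t+q-1\ge (q-1)r/(30\max\{\Delta,4\})$, where $\Delta=\max|m_i-n_i|$. For every $q$ and $\Delta$, this is sharp up to an absolute constant for infinitely many $r$. Both bounds come from a structure theorem: when there are few blocks, the syndromes of the smaller blocks fill a union of pairwise disjoint subspaces. We also show that, for each $t$, nontrivial linear perfect codes correcting at least two errors have only finitely many parameter sets, and that no nontrivial linear perfect code has two blocks.
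\end{abstract}

\maketitle

\section{Introduction}

A subset $\C$ of a finite metric space $X$ is a \emph{perfect code of radius $e$} if every point of $X$ is within distance $e$ of exactly one element of $\C$. If all balls of radius $e$ have the same volume $\mathbf V_e$, these are the codes of minimum distance at least $2e+1$ that attain the \emph{sphere-packing bound}
\[
|\C|\,\mathbf V_e\le |X|.
\]
In the Hamming metric over a finite field, the determination of their parameters was completed by Tiet\"av\"ainen \cite{Tie}. In the rank metric there are only trivial examples; see Loidreau \cite{Loi}.

The sum-rank metric contains both of these cases. A word consists of $t$ matrices over $\Fq$, called blocks, and its weight is the sum of their ranks; see \cite{BGR}. Perfect codes in this metric were first considered by Mart\'inez-Pe\~nas \cite{MP}. Since one block is not enough for a perfect code, one may ask how many are needed.

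Del Prete, Roccolano and Zullo \cite{DRZ} obtained several results of this kind for linear codes with $t$ blocks of the same size $n\times n$. They excluded most parameters with $t=2$, leaving open some cases over small fields. They also proved that radius one requires $t\ge q-1$, and that over large fields the radius is at most a constant times $t$. Further restrictions on perfect codes have since been sought through eigenvalue and semidefinite bounds \cite{AKPZ} and through association schemes \cite{SWS}.

In the other direction, the closest work is that of Neri, Santonastaso and Zullo \cite{NSZ}. The duals of their two-dimensional doubly extended linearized Reed--Solomon codes are perfect codes of radius one, with $q-1$ blocks of size $n\times n$ and two of size $1\times n$. They also showed that a two-dimensional $\F_{q^m}$-linear one-weight maximum sum-rank distance code has at least $q+1$ blocks. Neither this lower bound nor the bound $t\ge q-1$ grows with the size of the blocks.

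In this paper we ask how far the non-existence results of \cite{DRZ} for few blocks can be extended, allowing blocks of different sizes $n_i\times m_i$. All codes are $\Fq$-linear and nontrivial. Write $r$ for the redundancy and $\Delta=\max_i|m_i-n_i|$. We prove the following.
\begin{itemize}
\item If all blocks are square and $q\ge576$, a perfect code of radius one has
\[
t\ge q(r-1)+1
\]
(Theorem \ref{thm:square}). In particular, a block of size $n\times n$ forces $t\ge(2n-1)q+1$. Both bounds are attained when $r=2n$ is a power of two (Theorem \ref{thm:sharp}). The first one is false for $q=2$ (Remark \ref{rem:binary}).
\item For every $q$ and all block sizes, a perfect code of radius one has
\[
t+q-1\ge\frac{(q-1)r}{30\max\{\Delta,4\}}
\]
(Theorem \ref{thm:general}). For every $q$ and $\Delta$ there are infinitely many such codes with $t+q-1=qr/(\Delta+1)$ (Theorem \ref{thm:sharp}).
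\item For each $t$, perfect codes of radius at least two exist for only finitely many choices of the field, the radius and the block sizes (Theorem \ref{thm:finite}). The codes of \cite{NSZ} show that this fails for radius one.
\item No perfect code has two blocks, whatever the field, the radius and the block sizes (Theorem \ref{thm:two}).
\end{itemize}
The first two results use more than the volume of a ball. Already for binary square blocks, the sphere-packing equality has solutions in which $t$ is logarithmic in $r$ (Remark \ref{rem:volume}).

Section \ref{sec:prel} fixes the notation. In Section \ref{sec:segre} we describe perfect codes of radius one as partitions of the syndrome space and prove the structure theorem on which the lower bounds rest. Section \ref{sec:two} treats two blocks. Section \ref{sec:one} contains the lower bounds for radius one, and Section \ref{sec:constr} the matching constructions. Section \ref{sec:multi} deals with larger radii.

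\section{Sum-rank metric codes}\label{sec:prel}

Throughout, $q$ is a power of a prime $p$ and $[n]=(q^n-1)/(q-1)$. For tuples $\mathbf n=(n_1,\dots,n_t)$ and $\mathbf m=(m_1,\dots,m_t)$ of positive integers, let
\[
\Mat=\bigoplus_{i=1}^t\Fq^{n_i\times m_i}.
\]
The \textbf{weight} of $X=(X_1,\dots,X_t)$ is $\sum_i\rk(X_i)$, and the distance between two words is the weight of their difference. Transposing a block preserves weights, so we assume that $n_i\le m_i$ for all $i$.

\begin{definition}
A \textbf{code} is an $\Fq$-subspace $\C$ of $\Mat$, and its \textbf{redundancy} $r$ is its codimension. For $e\ge1$, we call $\C$ \textbf{$e$-perfect} if $\C\ne\{0\}$ and every coset of $\C$ contains exactly one word of weight at most $e$.
\end{definition}

In an $e$-perfect code the nonzero words have weight at least $2e+1$, and $\mathbf V_e=q^r$.

We recall some facts on the Fourier transform. Fix a nontrivial additive character $\psi$ of $\Fq$. Let $V$ be a finite-dimensional $\Fq$-space and let $g\colon V\to\mathbb R$ satisfy $g(-x)=g(x)$. For $y$ in the dual space $V^*$ put
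\[
\widehat g(y)=\sum_{x\in V}g(x)\psi(y(x)).
\]
The function $\widehat g$ is real and has mean $g(0)$. We write $\one_A$ for the indicator function of $A$, and $\delta_0=\one_{\{0\}}$. For a subspace $W$ we have $\widehat\one_W=|W|\,\one_{W^\perp}$. Two subspaces are called \textbf{disjoint} if they meet only in $0$.

We say that $g$ is \textbf{positive definite} if $\widehat g\ge0$ or, equivalently, if the matrix $(g(x-x'))_{x,x'}$ is positive semidefinite. This property is inherited by restrictions to subspaces. By the Cauchy--Schwarz inequality, it implies
\begin{equation}\label{eq:cs}
\Big(\sum_{x\in D}g(x)\Big)^2\le g(0)\sum_{x,x'\in D}g(x-x')\qquad\text{for every }D\subseteq V.
\end{equation}

\section{Balls of radius one and partitions of the syndrome space}\label{sec:segre}

\begin{definition}
Let $n\le m$ and let $\beta\colon\Fq^n\times\Fq^m\to V$ be a bilinear map such that the induced linear map $\Fq^{n\times m}\to V$ is injective on the matrices of rank at most one. The set $S=\{\beta(u,v):u\neq0,\ v\ne0\}$ is a \textbf{Segre set} of type $n\times m$. A \textbf{Segre partition} $\cP$ of $V$ is a partition of $V\setminus\{0\}$ into Segre sets $S_1,\dots,S_t$, called its \textbf{blocks}. We denote their types by $n_i\times m_i$ and put $\Delta(\cP)=\max_i(m_i-n_i)$.
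\end{definition}

If $\C$ is $1$-perfect, the rank-one matrices of the $t$ blocks map onto a Segre partition of the $r$-dimensional space $V=\Mat/\C$. Conversely, a Segre partition of $V$ defines a linear map $\Mat\to V$ that is bijective on the ball of radius one. If $t\ge2$, its kernel is nonzero and is therefore a $1$-perfect code.

A Segre set of type $n\times m$ has $[n](q^m-1)$ elements. The set $S\cup\{0\}$ is the union of $[n]$ pairwise disjoint subspaces $\beta(u,\Fq^m)$ of dimension $m$, its \textbf{rows}. It is also the union of its \textbf{columns} $\beta(\Fq^n,v)$, which have dimension $n$. Every row shares a nonzero vector with every column. The decomposition into rows gives
\begin{equation}\label{eq:segre}
\widehat\one_S\equiv-[n]\pmod{q^m},\qquad \widehat\one_S\ge-[n].
\end{equation}

Our main tool recognizes a union of disjoint subspaces from its Fourier transform. The first three steps of its proof adapt an idea of Hoffman \cite{Hof}, developed in \cite{KKY}: in a graph with bounded smallest eigenvalue, every vertex is adjacent to almost all or almost none of a large clique. Conclusions of the same form are known for minihypers when the number of subspaces is small in terms of $q$; see \cite{GS}. We need this number to be unbounded for fixed $q$.

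\begin{lemma}\label{lem:subspaces}
Let $b,d$ be positive integers and let $H\subseteq V\setminus\{0\}$ be closed under multiplication by $\Fq^*$. Put $f=\one_H+b\delta_0$, and suppose that every value of $\widehat f$ is a nonnegative integer multiple of $q^d$. Let $E$ be the number of vectors of $H$ that lie in no subspace $U\subseteq H\cup\{0\}$ with $|U|\ge36b^4$. If
\[
q^d>4b^2(E+8b^6),
\]
then $H\cup\{0\}$ is the union of exactly $b$ pairwise disjoint subspaces, each of dimension at least $d$.
\end{lemma}

\begin{proof}
For a subspace $W$ write $D(W)=W\setminus(H\cup\{0\})$.

\textbf{Step 1:} if $|D(W)|\le|W|/(6b)$, then $|D(W)|\le2b^2$.

Let $D=D(W)$ and $\varepsilon=|D|/|W|$. The mean of $f$ on $W$ is at least $1-\varepsilon$, so $g=f-1+\varepsilon$ is positive definite on $W$. We have $g(0)\le b$, $g\le\varepsilon$ away from $0$, and $g=-(1-\varepsilon)$ on $D$. Thus \eqref{eq:cs} gives
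\[
(1-\varepsilon)^2|D|^2\le b\big(b|D|+\varepsilon|D|^2\big).
\]
Since $(1-\varepsilon)^2-b\varepsilon\ge1-3b\varepsilon\ge1/2$, the claim follows.

Call a subspace $W$ \emph{full} if $|W|\ge36b^4$ and $|D(W)|\le2b^2$. Let $W_1,\dots,W_k$ be the full subspaces that are maximal under inclusion. They contain all but at most $E$ vectors of $H$.

\textbf{Step 2:} we have
\begin{equation}\label{eq:small}
|H\cap(x+W_j)|\le6b^2\quad\text{for }x\notin W_j,\qquad |W_i\cap W_j|\le8b^2\quad\text{for }i\ne j.
\end{equation}

Let $W=W_j$. For $\eta\in W^*$ and $x\in V$, Fourier inversion gives
\[
\sum_{w\in W}f(x+w)\psi(\eta(w))=\frac{|W|}{|V|}\sum_{y|_W=\eta}\widehat f(y)\psi(-y(x)).
\]
As $\widehat f\ge0$, the absolute value of this sum is largest at $x=0$. By Parseval's identity, the variance of $f$ on $x+W$ is therefore at most its variance on $W$. For $x\notin W$ and $a=|H\cap(x+W)|$, this gives
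\[
\frac{a(|W|-a)}{|W|}\le\sum_{w\in W}(f(w)-1)^2=(b-1)^2+|D(W)|\le3b^2.
\]
Hence $a\le6b^2$ or $|W|-a\le6b^2$. In the second case, the invariance of $H$ under scalars shows that $W'=W+\langle x\rangle$ satisfies $|D(W')|\le6b^2q\le|W'|/(6b)$. Then $W'$ is full by Step 1, contrary to maximality. This proves the first inequality.

For the second, take $x\in W_i\setminus W_j$. Every vector of $x+(W_i\cap W_j)$ lies in $H\cap(x+W_j)$ or in $D(W_i)$, so there are at most $8b^2$ of them.

\textbf{Step 3:} we have $k\le b^2$.

Otherwise, consider only $W_1,\dots,W_s$ with $s=b^2+1$. Choose successively $x_j\in W_j\cap H$, outside the other $s-1$ subspaces, such that $x_j-x_i\notin H$ for all $i<j$. This is possible, because by \eqref{eq:small} at most
\[
1+2b^2+8b^4+6b^4<36b^4
\]
vectors of $W_j$ are excluded. Applying \eqref{eq:cs} to $f$ and $\{x_1,\dots,x_s\}$ gives $s^2\le b^2s$, a contradiction.

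\textbf{Step 4:} the approximation by subspaces is exact.

Let $g=f-\sum_{j}\one_{W_j}$ and $F=E+8b^6$. We bound $\sum_x|g(x)|$ by considering in turn the origin, the vectors of $H$ in no $W_j$, the sets $D(W_j)$, and the vectors of $H$ in several $W_j$. This gives
\[
\sum_x|g(x)|\le b^2+E+2b^2k+8b^2\binom k2\le F.
\]
Let $J=\{j:|W_j|>F\}$ and
\[
h=f-\sum_{j\in J}\one_{W_j}=g+\sum_{j\notin J}\one_{W_j}.
\]
Then $-F\le\widehat h\le(b^2+1)F<q^d/2$.

Fix $j\in J$. For any other $i\in J$, the proportion of $W_j^\perp$ that lies in $W_i^\perp$ is $|W_i\cap W_j|/|W_i|<b^{-4}$. So some $y\in W_j^\perp$ lies in none of these $W_i^\perp$. For this $y$ we have $\widehat f(y)=|W_j|+\widehat h(y)>0$, and hence $\widehat f(y)\ge q^d$. It follows that $|W_j|>q^d/2$, that is, $\dim W_j\ge d$.

Consequently all values of $\widehat h$ are multiples of $q^d$, and so $h=0$. Evaluating $f=\sum_{j\in J}\one_{W_j}$ at $0$ gives $|J|=b$. Evaluating it elsewhere shows that these subspaces are pairwise disjoint, with union $H\cup\{0\}$.
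\end{proof}

Only small Segre sets can be spread over several of the subspaces.

\begin{lemma}\label{lem:straddle}
Suppose that a Segre set of type $n\times m$ lies in the union of $b$ pairwise disjoint subspaces $W_1,\dots,W_b$, but not in any one of them. Then $q<b$ and $q^n<b^2$.
\end{lemma}

\begin{proof}
Since every row shares a nonzero vector with every column, some row or column $U$ lies in no single $W_j$. We may assume that $U_1=U\cap W_1$ is the largest of the intersections $U\cap W_j$. A coset of $U_1$ in $U$, other than $U_1$, misses $W_1$ and meets every other $W_j$ at most once. Hence $b>|U_1|\ge q$, and $q^n\le|U|\le b|U_1|<b^2$.
\end{proof}

We can now prove the structure theorem.

\begin{theorem}\label{thm:split}
Let $S_1,\dots,S_t$ be a Segre partition of an $r$-dimensional space $V$. Let $d\ge2$ be an integer such that $I=\{i:n_i\ge d\}$ is nonempty, and put $b=1+|I|/(q-1)$. Suppose that
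\begin{equation}\label{eq:good}
\sum_{i\notin I}(q^{n_i}-1)\le q^d\qquad\text{and}\qquad 2^{13}b^{10}t\le q^d.
\end{equation}
Then $b$ is an integer, and there are pairwise disjoint subspaces $W_1,\dots,W_b$ of dimension at least $d$ such that
\[
\{0\}\cup\bigcup_{i\notin I}S_i=W_1\cup\dots\cup W_b.
\]
If $b=2$, both subspaces have dimension $r/2$.
\end{theorem}

\begin{proof}
Let $H=\bigcup_{i\notin I}S_i$ and
\[
f=\one_H+b\delta_0=\one_V+\sum_{i\in I}\Big(\frac{\delta_0}{q-1}-\one_{S_i}\Big).
\]
By \eqref{eq:segre}, every value of $\widehat f$ differs from $\sum_{i\in I}q^{n_i}/(q-1)$ by an integer multiple of $q^d$. Since $q\equiv1\pmod{q-1}$, we get
\begin{equation}\label{eq:lattice}
\widehat f(y)\in q^d(b+\mathbb Z)\subseteq\frac{q^d}{q-1}\,\mathbb Z\qquad\text{for all }y.
\end{equation}
On the other hand, \eqref{eq:segre} and \eqref{eq:good} give $\widehat f\ge b-\sum_{i\notin I}[n_i]>-q^d/(q-1)$. Thus $\widehat f\ge0$. The mean of $\widehat f$ is $b$, and $(q-1)b<t+q\le q^d$. So $\widehat f$ takes the value $0$. By \eqref{eq:lattice}, $b$ is an integer and all values of $\widehat f$ are multiples of $q^d$.

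Every vector of $S_i$ lies in a row, so only the blocks with $q^{m_i}<36b^4$ contribute to the number $E$ of Lemma \ref{lem:subspaces}. Hence $E\le(36b^4)^2t$ and
\[
4b^2(E+8b^6)\le5216\,b^{10}t<q^d.
\]
The lemma now provides $W_1,\dots,W_b$.

Suppose that $b=2$, so that $|I|=q-1$. Let $d_j=\dim W_j$ and $m=\max_{i\in I}m_i\ge2$. The rows of a block in $I$ are disjoint from each other and from the $W_j$, so $2m\le r$ and $d_j\le r-m$. Counting the vectors outside $W_1\cup W_2$ gives
\[
q^r-q^{d_1}-q^{d_2}+1\le(q^m-1)^2.
\]
The left-hand side exceeds $q^r-2q^{r-2}\ge q^{r-1}$, so $r=2m$. The inequality then reads $q^{d_1}+q^{d_2}\ge2q^m$, which forces $d_1=d_2=m$.
\end{proof}

\section{Perfect codes with two blocks}\label{sec:two}

We start with a puncturing argument in the style of the Johnson bound. It holds for every radius and will be used again in Section \ref{sec:multi}.

\begin{proposition}\label{prop:johnson}
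Let $\C\subseteq\Mat$ be $e$-perfect, and suppose that $m=m_1$ is the largest of the $m_i$. Then
\begin{equation}\label{eq:johnson}
e\,(q^m-q^{n_1-1}+1)\le[n_1-1]+\sum_{i\ge2}[n_i].
\end{equation}
In particular, $e(q-1)^2\le q(t-1)$ and $q^{m-1}<t\,q^{\max_i n_i}$.
\end{proposition}

\begin{proof}
Let a bar denote deletion of the first row of the first block. The code $\overline\C$ is nonzero and has minimum distance at least $2e$. Choose a punctured word $\overline X$ of weight $e$. Its $q^m$ lifts lie in distinct cosets of $\C$, and each of these cosets contains one word $Z$ of weight at most $e$. All the words $\overline Z$ belong to $\overline X+\overline\C$. They therefore have weight exactly $e$, and distinct ones are at distance $2e$. Let $A$ be the number of distinct words $\overline Z$.

If two words of weight $e$ are at distance $2e$, then in each block their column spaces are disjoint. Counting the one-dimensional subspaces of these column spaces gives
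\[
eA\le[n_1-1]+\sum_{i\ge2}[n_i]\qquad\text{and}\qquad\sum_{\overline Z}[\rk\overline Z_1]\le[n_1-1].
\]
Since $Z$ and $\overline Z$ have the same weight, the deleted row lies in the row space of $\overline Z_1$. Hence
\[
q^m\le\sum_{\overline Z}q^{\rk\overline Z_1}=A+(q-1)\sum_{\overline Z}[\rk\overline Z_1]\le A+q^{n_1-1}-1,
\]
and \eqref{eq:johnson} follows. Its left-hand side exceeds $e(q-1)q^{m-1}$. Its right-hand side is less than both $q^{m-1}(1+q(t-1))/(q-1)$ and $t\,q^{\max_i n_i}$. This gives the last two assertions.
\end{proof}

The next theorem includes the two-block cases left open in \cite[Section 4]{DRZ}.

\begin{theorem}\label{thm:two}
If $t\le2$, there is no linear $e$-perfect code in $\Mat$, for any $q$, $e\ge1$, $\mathbf n$ and $\mathbf m$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:johnson}, such a code has $t=2$, $q=2$ and $e\le2$. If $e=1$, then $\mathbf V_1=1+\sum_{i}(2^{n_i}-1)(2^{m_i}-1)$ is odd and larger than $1$, which is impossible.

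If $e=2$, then \eqref{eq:johnson} reads $2^{m+1}+4\le3\cdot2^{n_1-1}+2^{n_2}$. This forces $n_1=n_2=m$, so both blocks have size $m\times m$. Moreover $m\ge3$, because there is a word of weight at least $5$. Put $u=2^m-1$ and $v=2^{m-1}-1$. A block contains $u^2$ matrices of rank one and $2u^2v^2/3$ of rank two. As $u$ and $v$ are odd,
\[
3\mathbf V_2=3(1+u^2)^2+4u^2v^2\equiv16\pmod{32}.
\]
But $\mathbf V_2$ is a power of two larger than $16$, a contradiction.
\end{proof}

\section{Larger number of blocks: radius one}\label{sec:one}

We want to apply Theorem \ref{thm:split} again inside each subspace $W_j$. A small block may be spread over several $W_j$, and we then cut it into blocks of type $1\times1$. To keep track of this, we count small blocks in proportion to their cardinality. For a Segre partition $\cP$ and a positive integer $\ell$, define
\[
\sigma_\ell(\cP)=1+\frac1{q-1}\sum_{i=1}^t\min\{1,|S_i|q^{-3\ell}\}.
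\]
This quantity is nonincreasing in $\ell$, and $1\le\sigma_\ell(\cP)\le(t+q-1)/(q-1)$.

\begin{lemma}\label{lem:cut}
Suppose that $\cP$ and $d$ satisfy the hypotheses of Theorem \ref{thm:split}. Let $\ell\le\ell'$ be positive integers with $\Delta(\cP)\le\ell$ and $d>3\ell$. Assume that $b=2$ or $\ell'\ge\lfloor2\log_qb\rfloor$. Then the subspaces $W_j$ have Segre partitions $\cP_j$ with $\Delta(\cP_j)\le\ell$ and
\[
\sigma_\ell(\cP)\ge\sum_{j=1}^b\sigma_{\ell'}(\cP_j).
\]
\end{lemma}

\begin{proof}
Consider a block $S_i$ with $i\notin I$ that lies in no single $W_j$. By Lemma \ref{lem:straddle} we have $b>2$ and $n_i\le\ell'$, so $|S_i|<q^{3\ell'}$. Replace each such block by the Segre sets of type $1\times1$ contained in it. This does not change the sum of the terms $\min\{1,|S|q^{-3\ell'}\}$, and it produces Segre partitions $\cP_j$ of the $W_j$. The blocks in $I$ have $|S_i|\ge q^d-1\ge q^{3\ell}$. Therefore
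\[
\sigma_\ell(\cP)=b+\frac1{q-1}\sum_{i\notin I}\min\{1,|S_i|q^{-3\ell}\}\ge b+\sum_{j=1}^b\big(\sigma_{\ell'}(\cP_j)-1\big).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:weighted}
Let $\cP$ be a Segre partition of an $r$-dimensional space. For every integer $\ell\ge\max\{\Delta(\cP),4\}$ we have $\sigma_\ell(\cP)\ge r/(30\ell)$.
\end{proposition}

\begin{proof}
We use induction on $r$, for all $\ell$ at once. Put $x=r/(30\ell)$ and suppose that $\sigma_\ell(\cP)<x$. Then $x>1$. Since every block has at least $q-1$ elements, we also have $t<xq^{3\ell}$.

We first find an integer $d$ to which Theorem \ref{thm:split} applies. Let $n=\max_in_i$. From
\[
q^r=1+\sum_i|S_i|\le tq^{2n+\ell}<q^{2n+4\ell+x}
\]
we get $r<2n+5\ell x=2n+r/6$. So $n>5r/12$, and the interval $[r/3,n]$ contains more than $r/12>x$ integers, all larger than $3\ell$. Put
\[
a_d=q^{-d}\sum_{n_i<d}(q^{n_i}-1).
\]
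Summing geometric series and using $q^{n_i}-1\le|S_i|$, we obtain
\[
\sum_{d>3\ell}a_d=\frac1{q-1}\sum_i\frac{q^{n_i}-1}{q^{\max\{n_i,3\ell\}}}<\sigma_\ell(\cP)<x.
\]
Hence $a_d\le1$ for some integer $d\in[r/3,n]$. This is the first condition in \eqref{eq:good}. The corresponding set $I$ is nonempty, and $b\le\sigma_\ell(\cP)<x$ because $d>3\ell$. Since $1<x<2^x$ and $\ell\ge4$,
\[
2^{13}b^{10}t<2^{13}x^{11}q^{3\ell}<2^{24x}q^{3\ell}\le q^{9\ell x}<q^{r/3}\le q^d.
\]
So the second condition holds too.

\textbf{Case 1:} $b=2$. Both $W_j$ have dimension $r/2$. Lemma \ref{lem:cut} with $\ell'=\ell$ and the induction hypothesis give $\sigma_\ell(\cP)\ge2\cdot\frac{r/2}{30\ell}=x$.

\textbf{Case 2:} $b\ge3$. Take $\ell'=\lfloor b\ell/3\rfloor\ge\ell$. This is allowed in Lemma \ref{lem:cut}, since $b\ell/3\ge4b/3\ge2\log_2b$. Each $W_j$ has dimension at least $r/3$, so induction gives $\sigma_\ell(\cP)\ge b\cdot\frac{r/3}{30\ell'}\ge x$.

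In both cases we have a contradiction.
\end{proof}

As an immediate consequence, we obtain the general lower bound.

\begin{theorem}\label{thm:general}
Let $\C\subseteq\Mat$ be a linear $1$-perfect code with $t$ blocks and redundancy $r$, and let $\Delta=\max_i(m_i-n_i)$. Then
\[
t+q-1\ge\frac{(q-1)r}{30\max\{\Delta,4\}}.
\]
\end{theorem}

For square blocks over large fields we can find the exact constant.

\begin{theorem}\label{thm:square}
Let $q\ge576$, and let $\C\subseteq\bigoplus_{i=1}^t\Fq^{n_i\times n_i}$ be a linear $1$-perfect code of redundancy $r$. Then
\[
t\ge q(r-1)+1,
\]
and equality is possible only if $r$ is a power of two. In particular, $t\ge(2n_i-1)q+1$ for every $i$.
\end{theorem}

\begin{proof}
We prove by induction on $r$ that a Segre partition of $\Fq^r$ into square blocks has $t+q-1\ge qr$, with equality only if $r$ is a power of two. For $r\le2$ all blocks have type $1\times1$ and equality holds. For $r\ge2$ we have $2n_i\le r$ for all $i$, which also gives the last assertion. Let $r\ge3$ and assume that $t+q-1\le qr$.

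\textbf{Case 1:} $r=2n$ and at least $q-1$ blocks have type $n\times n$.

Remove $q-1$ such blocks and let $H$ be the union of the others, so that $|H|=2(q^n-1)$. Put $f=\one_H+2\delta_0$. As in \eqref{eq:lattice}, the values of $\widehat f$ are multiples of $q^n$. Since $H$ is a disjoint union of Segre sets of type $1\times1$, we have $\widehat f>-|H|/(q-1)>-q^n$. Thus $\widehat f\ge0$.

Lemma \ref{lem:subspaces} applies with $b=2$, $d=n$ and $E=0$, because $q\ge36\cdot2^4$ and $q^n>2^{13}$. Hence $H\cup\{0\}$ is the union of two disjoint subspaces, and both have dimension $n$ by counting. By Lemma \ref{lem:straddle}, each remaining block lies in one of them. If they contain $t_1$ and $t_2$ blocks, then by induction
\[
t+q-1=(t_1+q-1)+(t_2+q-1)\ge2qn=qr,
\]
with equality only if $n$ is a power of two.

\textbf{Case 2:} $r$ is odd, or at most $q-2$ blocks have $2n_i=r$.

We show that this case cannot occur. For any set $I$ of indices,
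\begin{equation}\label{eq:many}
\sum_{i\in I}q^{2n_i}\ge(q-1)q^r\quad\Longrightarrow\quad|I|\ge q(q-1).
\end{equation}
Indeed, if $r$ is odd then every term is at most $q^{r-1}$. If $r$ is even, then at most $q-2$ terms equal $q^r$ and the others are at most $q^{r-2}$.

The equality $\sum_i|S_i|=q^r-1$ can be written as
\begin{equation}\label{eq:count}
\sum_iq^{2n_i}=(q-1)q^r+K,\qquad K=2\sum_iq^{n_i}-t-q+1>0.
\end{equation}
So $t\ge q(q-1)$ by \eqref{eq:many}. Our assumption then gives $r\ge q$ and $t\le r^2$. Since $r\ge q\ge576$, we have $2t\le2r^2<q^{r/12}$, and therefore
\[
K\le2tq^{r/2}<q^{7r/12},\qquad tK<q^{2r/3}.
\]
Next,
\[
\sum_{d\ge1}q^{-2d}\sum_{n_i<d}q^{2n_i}=\frac t{q^2-1}\le\frac r{q-1}<\frac r6-1.
\]
Hence some integer $d\in[r/3,r/2]$ satisfies $\sum_{n_i<d}q^{2n_i}<q^{2d}$. By \eqref{eq:count}, this sum is congruent to $K$ modulo $q^{2d}$, and so it equals $K$. With $I=\{i:n_i\ge d\}$ we obtain
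\[
\sum_{i\in I}q^{2n_i}=(q-1)q^r,\qquad\sum_{i\notin I}q^{n_i}\le\sqrt{tK}<q^d.
\]
By \eqref{eq:many} and our assumption, $b=1+|I|/(q-1)$ satisfies $q<b\le2r$. Moreover,
\[
2^{13}b^{10}t\le2^{23}r^{12}<2^{3r}<q^d.
\]
Thus Theorem \ref{thm:split} applies. Use Lemma \ref{lem:cut} with $\ell=4$ and $\ell'=\lfloor4\log_qb\rfloor$, followed by Proposition \ref{prop:weighted}. Since $b/\log_qb\ge q$, we get
\[
\frac{qr}{q-1}\ge\sigma_4(\cP)\ge b\cdot\frac{r/3}{30\ell'}\ge\frac{br}{360\log_qb}\ge\frac{qr}{360}.
\]
This contradicts $q\ge576$.
\end{proof}

\begin{remark}\label{rem:volume}
Theorem \ref{thm:general} does not follow from the sphere-packing equality. Let $q=2$, $a\ge2$ and $t=2^{a+1}-1$, and take square blocks of orders $n_1=a$ and $n_{i+1}=2n_i-1$. The sum
\[
\mathbf V_1=1+\sum_{i=1}^t\big(2^{2n_i}-2^{n_i+1}+1\big)
\]
telescopes to $2^{2n_t}$. So $\mathbf V_1=2^r$ holds with $r=2n_t>2^t$.
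\end{remark}

\section{Constructions}\label{sec:constr}

Our examples come from iterating the following step. The partition of $\F_{q^n}^2$ in its proof is the one given by the doubly extended linearized Reed--Solomon codes of \cite{NSZ}.

\begin{lemma}\label{lem:double}
Suppose that $\Fq^n$ has a Segre partition $\cP$ with $t$ blocks. Then $\Fq^{2n}$ has a Segre partition consisting of two copies of $\cP$ and $q-1$ blocks of type $n\times n$. In particular, the quantity $t+q-1$ doubles with the dimension.
\end{lemma}

\begin{proof}
Identify $\Fq^{2n}$ with $\F_{q^n}^2$. For each $a\in\Fq^*$, choose $\gamma_a\in\F_{q^n}$ of norm $a$ and put
\[
\beta_a(u,v)=(uv,\gamma_auv^q),\qquad u,v\in\F_{q^n}.
\]
Let $x,y\ne0$. The equation $\beta_a(u,v)=(x,y)$ says that $\gamma_av^{q-1}=y/x$ and $u=x/v$. It is solvable exactly when $a$ is the norm of $y/x$, and then $v$ is unique up to a factor in $\Fq^*$. So the maps $\beta_a$ define $q-1$ Segre sets that partition the complement of the two coordinate axes. Place a copy of $\cP$ on each axis.
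\end{proof}

\begin{theorem}\label{thm:sharp}
For every $q$ and all integers $\Delta\ge0$ and $j\ge1$, there is a linear $1$-perfect code with $\max_i(m_i-n_i)=\Delta$, redundancy $r=2^j(\Delta+1)$ and
\[
t+q-1=\frac{qr}{\Delta+1}.
\]
It has a block of size $(r/2)\times(r/2)$.
\end{theorem}

\begin{proof}
The nonzero vectors of $\Fq^{\Delta+1}$ form one Segre set of type $1\times(\Delta+1)$. Apply Lemma \ref{lem:double} $j$ times.
\end{proof}

For $\Delta=0$ these codes attain the bounds of Theorem \ref{thm:square}. For every $\Delta$ they are within a factor $240$ of the bound of Theorem \ref{thm:general}.

These codes contain blocks with a single row, whereas \cite{DRZ} assumes that all $n_i\ge2$. Under that assumption, linear growth of $t$ is still possible for each fixed $q$. We only need a different starting partition, which Wilson's cyclotomic method \cite{Wil} provides.

\begin{proposition}\label{prop:seed}
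For every $q$ there are a constant $c_q$ and infinitely many $n$ for which some linear $1$-perfect code has at most $c_qn$ blocks, all square of order at least two, the largest having order $n$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:double}, it suffices to find one Segre partition into blocks of type $2\times2$. Let $\mathbb K=\F_{q^{2s}}$, where $s$ is a large multiple of $q+1$. Let $G$ be the subgroup of index $q+1$ of $\mathbb K^*$. It contains $\F_{q^2}^*$, because $(q^{2s}-1)/(q^2-1)\equiv s\equiv0\pmod{q+1}$.

We look for $\theta\in\mathbb K\setminus\Fq$ such that $R=\{1\}\cup(\theta+\Fq)$ is a set of coset representatives of $G$. Assign the $q$ nontrivial cosets bijectively to the elements $c\in\Fq$, and let $\chi$ be a multiplicative character of order $q+1$. For exponents $0\le a_c\le q$, not all zero, Weil's bound \cite[Theorem 5.41]{LN} gives
\[
\Big|\sum_{\theta\in\mathbb K}\chi\Big(\prod_{c\in\Fq}(\theta+c)^{a_c}\Big)\Big|\le(q-1)|\mathbb K|^{1/2}.
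\]
Expand the indicator functions of the cosets in powers of $\chi$. It follows that the number of $\theta$ for which every $\theta+c$ lies in its assigned coset is $|\mathbb K|/(q+1)^q+O_q(|\mathbb K|^{1/2})$. This is positive for large $s$.

Let $\Gamma$ be a set of coset representatives of $\F_{q^2}^*$ in $G$. Every element of $\mathbb K^*$ is uniquely of the form $guv$ with $g\in\Gamma$, $u\in R$ and $v\in\F_{q^2}^*$. Hence the maps $(u,v)\mapsto guv$ on $\langle1,\theta\rangle_{\Fq}\times\F_{q^2}$, for $g\in\Gamma$, define the required partition.
\end{proof}

\begin{remark}\label{rem:binary}
For $q=2$ we can take $\mathbb K=\F_{64}$, with a primitive element $\omega$ satisfying $\omega^6=\omega+1$. The choice $\theta=\omega^7$ works, since $\theta+1=\omega^{26}$ and the exponents $0,7,26$ are distinct modulo $3$. This gives seven blocks and $r=6$. Lemma \ref{lem:double} then gives codes with square blocks, $r=6\cdot2^j$ and $t=4r/3-1$. So the bound $t\ge q(r-1)+1$ fails for $q=2$.
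\end{remark}

\section{Larger number of blocks: radius at least two}\label{sec:multi}

With $j=1$, Theorem \ref{thm:sharp} gives infinitely many $1$-perfect codes with $q+1$ blocks. We now show that no such family exists for a larger radius. We use Lloyd's condition \cite{Llo}, in a form obtained by M\"obius inversion; compare \cite{Del}.

Let $\langle X,Y\rangle=\sum_i\operatorname{tr}(X_i^\top Y_i)$. For a word $Y$, let $\kappa_i$ be the dimension of $\ker Y_i=\{u\in\Fq^{n_i}:u^\top Y_i=0\}$, and put $\kappa(Y)=(\kappa_1,\dots,\kappa_t)$. The \textbf{type} of a tuple $U=(U_1,\dots,U_t)$ of subspaces $U_i\subseteq\Fq^{n_i}$ is $l=(\dim U_1,\dots,\dim U_t)$. We write
\[
|l|=\sum_il_i,\qquad w(U)=w(l)=\sum_il_im_i.
\]
Let $M_U$ be the space of words whose column spaces are contained in the $U_i$, and let $\Omega_U$ be the set of words whose column spaces equal the $U_i$. The function
\[
\xi_U(Y)=q^{-w(U)}\sum_{X\in M_U}\psi(\langle X,Y\rangle)
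\]
equals $1$ if $U_i\subseteq\ker Y_i$ for all $i$, and $0$ otherwise. The sum of $\xi_U$ over all $U$ of type $l$ is therefore $N_l=\prod_i\qbinom{\kappa_i}{l_i}$, which depends only on $\kappa(Y)$.

\begin{lemma}\label{lem:lloyd}
For a type $l$ with $|l|\le e$, let $c_l$ be the coefficient of $z^{e-|l|}$ in
\[
\Phi_l(z)=\frac1{1-z}\prod_{i=1}^t\ \prod_{0\le h<n_i-l_i}(1-q^hz).
\]
If $\C$ is $e$-perfect, then every nonzero $Y\in\C^\perp$ satisfies
\begin{equation}\label{eq:lloyd}
\sum_{|l|\le e}c_l\,q^{w(l)}N_l(Y)=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be the M\"obius function of the product of the subspace lattices. Then $\one_{\Omega_{U'}}=\sum_{U\subseteq U'}\mu(U,U')\one_{M_U}$. Sum this over all $U'$ of total dimension at most $e$. In one subspace lattice, an interval of length $j$ has M\"obius function $(-1)^jq^{\binom j2}$, and
\[
\sum_j(-1)^jq^{\binom j2}\qbinom{\nu}{j}z^j=\prod_{0\le h<\nu}(1-q^hz).
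\]
Thus the indicator function of the ball of radius $e$ is $\sum_{|l|\le e}c_l\sum_{U\text{ of type }l}\one_{M_U}$. The ball is a set of coset representatives of $\C$, so the sum of $\psi(\langle X,Y\rangle)$ over the ball is zero.
\end{proof}

We say that a function of $Y$ has \textbf{degree at most $k$} if it is a linear combination of the characters $\psi(\langle X,Y\rangle)$ with $X$ of weight at most $k$. Degree bounds add under products. For $U$ of type $l$, both $\xi_U$ and $N_l$ have degree at most $|l|$. If $\C$ is $e$-perfect, a function of degree at most $2e$ has the same mean on $\C^\perp$ as on the whole space.

\begin{theorem}\label{thm:finite}
For every $t$ there are only finitely many tuples $(q,e,\mathbf n,\mathbf m)$ with $e\ge2$ such that the space $\Mat$ with $t$ blocks contains a linear $e$-perfect code.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:johnson}, $q$ and $e$ are bounded in terms of $t$. So suppose that, for fixed $q$, $e$ and $t$, there is a sequence of $e$-perfect codes with $m_1\ge\dots\ge m_t$ and $m_1\to\infty$. After passing to a subsequence, each $n_i$ and each $m_i$ is constant or tends to infinity, and the set $\mathcal T$ of types with $|l|\le e$ is constant. By Proposition \ref{prop:johnson}, some $n_i$ tends to infinity.

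Call a vector $\kappa\in\mathbb Z_{\ge0}^t$ \emph{recurrent} if, for all but finitely many codes $\C$ of the sequence, it equals $\kappa(Y)$ for some $Y\in\C^\perp$. Such a word $Y$ is eventually nonzero, because $\kappa(0)=\mathbf n$. By a diagonal argument, we may assume that every other $\kappa$ occurs for only finitely many codes. Put
\[
\mathcal L=\{l\in\mathcal T:\ |l|<e\ \text{ or }\ w(l)\text{ is constant}\}.
\]

\textbf{Step 1:} the functions $N_l$ with $l\in\mathcal L$ are linearly independent on the recurrent vectors.

Suppose that a nontrivial combination $F=\sum_{l\in\mathcal L}\gamma_lN_l$ vanishes on them. Choose $l$ with $\gamma_l\ne0$ and $|l|$ maximal. In each space of the sequence choose $U$ of type $l$, and let
\[
T(Y)=\sum_{X\in\Omega_U}\psi(\langle X,Y\rangle)=\sum_{U'\subseteq U}\mu(U',U)\,q^{w(U')}\xi_{U'}(Y).
\]
The function $FT$ has degree at most $2e$, so its mean on $\C^\perp$ can be computed on the whole space. By orthogonality and the maximality of $|l|$, this mean is $\gamma_l|\Omega_U|q^{-w(l)}$. More than a quarter of the matrices of any given size have full rank, so its absolute value is at least $4^{-t}|\gamma_l|$.

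We now bound the same mean from above. Put $P=\sum_{|l'|<e}N_{l'}\ge1$ and $Q=\sum_i[\kappa_i]$, which have degrees at most $e-1$ and $1$. If $w(l')$ is constant, then $N_{l'}$ involves only blocks of constant size and is bounded. Hence $|F|\le\gamma P$ for some constant $\gamma$. Fix $K>0$. For all late codes of the sequence, $F(Y)=0$ whenever $Y\in\C^\perp$ and $Q(Y)\le K$. So on $\C^\perp$ we have
\[
|FT|\le\frac\gamma K\sum_{U'\subseteq U}|\mu(U',U)|\,q^{w(U')}\xi_{U'}PQ.
\]
The sum of the coefficients $|\mu(U',U)|$ is constant along the sequence. Each function $q^{w(U')}\xi_{U'}PQ$ has degree at most $2e$. Its mean on $\C^\perp$ is therefore the expectation of $PQ$ for a uniformly random word $Y$ with $U'_i\subseteq\ker Y_i$ for all $i$. For such a word the $\kappa_i$ are independent, and a union bound gives
\[
\Pr(\kappa_i\ge\dim U_i'+k)\le\qbinom{n_i}{k}q^{-km_i}\le4q^{-k^2}.
\]
Since $PQ=O(q^{e\sum_i\kappa_i})$, these expectations are bounded along the sequence. Thus the mean of $FT$ is eventually $O(1/K)$, with a constant independent of $K$. For large $K$ this is a contradiction.

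\textbf{Step 2:} two of the coefficients $c_l$ tend to $0$ $p$-adically.

By Step 1, we can choose $|\mathcal L|$ recurrent vectors $\kappa$ for which the matrix $(N_l(\kappa))$, with $l\in\mathcal L$, is invertible. Write \eqref{eq:lloyd} at these vectors and solve, noting that $c_{l'}=1$ when $|l'|=e$. For all late codes we obtain
\[
c_l\,q^{w(l)}=\sum_{l'\in\mathcal T\setminus\mathcal L}\alpha_{l,l'}\,q^{w(l')}\qquad(l\in\mathcal L),
\]
where the rational numbers $\alpha_{l,l'}$ do not depend on the code. Let $w^*$ be the minimum of $w(l')$ over $\mathcal T\setminus\mathcal L$, so that $w^*\to\infty$. Then, for $l\in\mathcal L$,
\begin{equation}\label{eq:padic}
w^*-w(l)\to\infty\quad\Longrightarrow\quad c_l\to0\ \text{ $p$-adically}.
\end{equation}
A type $l\in\mathcal L$ with $|l|=e$ would have $w(l)$ constant and $c_l=1$, contradicting \eqref{eq:padic}. So $\mathcal T\setminus\mathcal L$ consists of all types with $|l|=e$.

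List the rows of the blocks in order, so that their lengths are nonincreasing. Then $w^*$ is the total length of the last $e$ rows, and so the length of the $e$-th row from the end tends to infinity. Let $l$ and $l^-$ be the types that count, block by block, the last $e-1$ and the last $e-2$ rows. By \eqref{eq:padic}, both $c_l$ and $c_{l^-}$ tend to $0$.

\textbf{Step 3:} these two limits are incompatible.

Put $\nu_i=n_i-l_i$ and write $\Phi_l(z)=1+a_1z+a_2z^2+\cdots$. We have $\Phi_{l^-}(z)=(1-q^{\nu_j}z)\Phi_l(z)$ for some $j$. Thus $c_l=a_1$ and $c_{l^-}=a_2-q^{\nu_j}a_1$, and both $a_1$ and $a_2$ tend to $0$. By Newton's identities, the power sums
\[
\pi_k=-1+\sum_{i=1}^t\ \sum_{0\le h<\nu_i}q^{kh}
\]
satisfy $\pi_1=-a_1$ and $\pi_2=a_1^2-2a_2$. So they also tend to $0$.

Let $s\ge1$ be the number of indices with $n_i\to\infty$. For each of them, the inner sum tends $p$-adically to $-1/(q^k-1)$. In the limit we obtain the equalities of rational numbers
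\[
\sum_{n_i\text{ constant}}\ \sum_{0\le h<\nu_i}q^{kh}=1+\frac s{q^k-1},\qquad k=1,2.
\]
The left-hand side is nondecreasing in $k$, while the right-hand side is strictly decreasing. This is a contradiction.
\end{proof}

\section{Conclusions}

For linear codes of radius one with square blocks, the non-existence results of \cite{DRZ} for few blocks extend to a number of blocks proportional to $qn$, where $n$ is the largest order of a block. They cannot be extended further. When $q\ge576$ and $n$ is a power of two, the least possible number of blocks is exactly $(2n-1)q+1$, with blocks of size $1\times1$ allowed. For arbitrary block sizes, an infinite family of linear perfect codes with a fixed number of blocks must eventually have radius one, and its blocks must become arbitrarily far from square.

Some questions remain open. We have not optimized the constant $576$, and we do not know whether $t\ge q(r-1)+1$ holds for square blocks for every $q\ge3$. Theorem \ref{thm:split} uses the syndrome space, so our lower bounds for radius one do not cover nonlinear codes. Finally, the proof of Theorem \ref{thm:finite} gives no explicit bound on the block sizes, and it would be interesting to obtain one that is polynomial in $t$.

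\end{document}
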